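# Kirchhoff's Law on Multihop Wireless Networks: Throughput Optimality Forces Node Potentials on Regular Local Memoryless Routing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which routing policies are throughput-optimal on a multiclass multihop wireless network for all i.i.d. arrival and channel statistics, when link capacities may be any integers and every queue may at times be one hop from its destination. Consider a memoryless policy on at least three queues. Suppose it decides a contest between two interfering last-hop links from their two backlogs alone, monotonically and robustly to small relative errors. No weights, symmetry or scale invariance are assumed. We prove that throughput optimality then forces every queue to carry a potential, a function of its own backlog. In every channel state, the policy agrees with Back-Pressure for these potentials on an asymptotically dense set of backlogs. In states where it is deterministic and monotone, it agrees at all large backlogs with comparable potentials, away from ties.

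For protocols that schedule by link weights, under monotonicity and continuity conditions and with at least five queues, we obtain an exact characterization. Such a protocol is throughput-optimal under every conflict graph if and only if, to leading order, each weight is the link capacity times the positive part of a potential drop, and links forward at full rate downhill and not at all uphill. In this class, Kirchhoff's voltage law is necessary, and link costs can enter only through lower-order terms.

## 1. INTRODUCTION

Packets arrive at random to the nodes of a slotted wireless network and must reach their destinations over links that fade and interfere. Each node keeps one queue per destination. A routing policy sees the backlogs $q_i$ and the current channel state, but not their statistics. Back-Pressure (BP) stabilizes all traffic in the interior of the capacity region [3]. In electrical terms, it gives each queue a potential $\varphi_i(q_i)$, originally $q_i$ itself, and picks the transmissions $f_{ij}$ that dissipate the most power:

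$$
\begin{aligned}
&\text{Maximize:} && \sum_{ij} f_{ij}\,\big(\varphi_i(q_i)-\varphi_j(q_j)\big)\\
&\text{Subject to:} && \text{capacity, interference and backlog constraints.}
\end{aligned}\tag{1}
$$

Banirazi, Jonckheere and Krishnamachari [1, 2] proposed treating the electrical analogy as a design principle, in order to find throughput-optimal protocols that also minimize a routing cost. Their program raises a basic question: how much of (1) is the designer's choice? One might try any of the following.

- **Link conductances.** As in [1], divide each queue differential by a link cost factor.
- **Other link weights.** Use a power or logarithm of the differential, or a nonlinear function of capacity.
- **No weights at all.** Resolve conflicts by priority tables, pairwise negotiation or randomization.

This paper shows that, for regular local policies without memory, none of these devices escapes (1) at large backlogs.

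**Related Work.** Most results following [3] give sufficient conditions. Powers and more general functions of the backlogs are treated in [5, 6], logarithmic potentials in [7], and broad families of Lyapunov functions in [8–10]. The policies of [8, 9] can rank two queues using the backlog of a third, so they need not be local in our sense. Drift-plus-penalty [4] introduces costs through an additive term.

The closest earlier work on necessity that we know is by Zhou and Wunder [11], who study conditions on weighted sum-rate scheduling in single-hop broadcast systems. Li and Eryilmaz [12] find throughput limits for particular randomized schedulers. We know of no published result that derives potentials for policies given without any weights, or that characterizes multihop link weights.

We borrow several ideas. The workload process comes from heavy-traffic theory [5]. Excluding cycles of choices is the method of revealed preference [13]. Deriving separable indices from pairwise consistency has a precedent in Young's work on claims problems [14]. The ladder in Appendix C is a standard sequence in the sense of measurement theory [15].

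**Contribution.** First, we prove a necessary condition for every memoryless throughput-optimal policy. For each price vector, every distant shell of backlogs contains a point at which the policy is efficient in any prescribed finite set of channel states (Theorem 1).

Second, for regular local policies on at least three queues, we construct the potentials and prove agreement with BP (Theorem 2). This is a converse to [3] that assumes no functional form.

Third, for regular link-weight protocols on at least five queues, we give a necessary and sufficient condition for throughput optimality under every conflict graph (Theorem 3).

Throughout, one policy must serve all channel statistics, with arbitrary integer capacities and possible direct delivery from every queue.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $x^+=\max\{x,0\}$. The relations $\succeq$ and $\succ$ are entrywise. Every price vector $w$ has $w_0=0$, and likewise $\varphi_0\equiv0$.

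**Note.** The proofs of Lemma 1, Theorems 1–3 and Corollary 1 are in the Appendix. They rely on no external result.

## 2. PRELIMINARIES

### 2.1 State Model

The queues are numbered $1,\dots,N$. In a multiclass network a queue is a node–class pair. A *relay link* $ij$ joins two queues of one class. The *delivery link* $i0$ is the last hop from queue $i$, and its packets leave the network.

A *channel state* $s$ specifies a finite set $F(s)$ of feasible transmission vectors $f=(f_{ij})$ with entries in $\mathbb N$. This set contains $0$ and is closed under decreasing entries. It encodes capacities, interference, and which classes may use which channels. A state may also carry other data, such as cost factors.

With $(Bf)_i=\sum_jf_{ij}-\sum_kf_{ki}$ and arrivals $a(n)$, the backlogs evolve from $q(0)=0$ by

$$q(n+1)=q(n)+a(n)-Bf(n),\qquad f(n)\in F(S(n)),\quad \sum\nolimits_jf_{ij}(n)\le q_i(n).$$

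In a *solo state*, only one delivery link is available, with some capacity $\mu\ge1$. We always assume that the class $\mathcal S$ of possible states contains a solo state for every queue and capacity.

### 2.2 Stability and Throughput Optimality

In a *scenario*, the states $S(n)$ are i.i.d. on a finite subset of $\mathcal S$. The arrivals are i.i.d., bounded, integer-valued and independent of the states, with mean $\lambda$. Put

$$h_s(w)=\max_{f\in F(s)}w^\top Bf .$$

A scenario is *admissible* if, for some $\epsilon>0$,

$$w^\top\lambda+\epsilon\|w\|_1\le\mathbb E\,h_S(w)\qquad\text{for all }w\succeq0.\tag{2}$$

This is the dual form of the usual requirement that $\lambda$ be interior to the capacity region [4].

A policy is *memoryless* if it draws $f(n)$ from a distribution determined by $(S(n),q(n))$. It is *throughput-optimal* on $\mathcal S$ if every admissible scenario satisfies

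$$\limsup_{\tau\to\infty}\frac1\tau\sum_{n<\tau}\mathbb E\|q(n)\|_1<\infty .$$

Let $b(s,q)$ be the mean of $Bf$ under the policy. Its *loss* at prices $w$ is

$$\Lambda_s(w,q)=h_s(w)-w^\top b(s,q)\ge0 .$$

### 2.3 Potentials and Back-Pressure

A *potential* is a nondecreasing unbounded function $\varphi:\mathbb N\to[0,\infty)$ such that $\varphi(x')/\varphi(x)\to1$ whenever $x\to\infty$ and $x'/x\to1$. Positive powers and $\log(1+x)$ are examples. Given one potential per queue, write $\varphi(q)=(\varphi_i(q_i))_i$ and $T(q)=\|\varphi(q)\|_1$.

The following sufficient condition is of a familiar type [6, 10].

**Lemma 1.** *Suppose that in each $s\in\mathcal S$ a memoryless policy satisfies $\Lambda_s(\varphi(q),q)=o(T(q))$ as $\|q\|_1\to\infty$. Then it is throughput-optimal on $\mathcal S$.*

Rule (1) has bounded loss, because the backlog constraint binds only at queues with bounded potential. So BP is throughput-optimal for every choice of potentials.

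## 3. KIRCHHOFF'S LAW FOR LOCAL POLICIES

### 3.1 Prelude: Efficient Backlogs

Near the boundary of the capacity region, the workload $w^\top q$ has almost no downward drift under any policy. If a policy wastes capacity throughout a shell of backlogs, that shell pushes the workload upward. Infinitely many such shells destroy stability, however sparse they are.

**Theorem 1.** *Consider a memoryless policy that is throughput-optimal on $\mathcal S$. Fix $w\succeq0$ with $w\ne0$, a finite set $\mathcal T\subset\mathcal S$, and $\epsilon,\eta>0$. For every sufficiently large $z$ there is $q\in\mathbb N^N$ with*

$$z\le w^\top q\le(1+\eta)z\qquad\text{and}\qquad\Lambda_s(w,q)\le\epsilon\ \text{ for all }s\in\mathcal T.$$

### 3.2 Duels

In the *duel* $D_{ij}(\mu,\nu)=D_{ji}(\nu,\mu)$, only the links $i0$ and $j0$ are available. Their capacities are $\mu,\nu\ge1$, and they cannot transmit together. For a single class under 1-hop interference, this just means that two nodes are in range of the destination and all other links are down.

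Queue $i$ *wins* the duel if it transmits with probability greater than $1/2$. At most one queue wins. We make two assumptions, and both concern duels only.

- **Local.** Whether $i$ wins $D_{ij}(\mu,\nu)$ depends on $q$ only through $(x,y)=(q_i,q_j)$.
- **Regular.** For all $i,j,\mu,\nu$ there is $\eta\in(0,1)$ with the following property. If $i$ wins $D_{ij}(\mu,\nu)$ at $(x,y)$ and $x\ge1/\eta$, then it wins $D_{ij}(\mu+1,\nu)$ at every $(x',y')$ with $x'\ge(1-\eta)x$ and $y'\le(1+\eta)y$.

Locality holds whenever a queue with no available link cannot report its backlog. Regularity says that a large backlog is not a handicap, and that one more unit of capacity outweighs a small relative error in the backlogs. It holds for any rule that compares indices $\psi(\mu)\varphi_i(x)$, with $\psi>0$ strictly increasing and $\varphi_i$ a potential. It also allows unrelated rules for different pairs of queues. It excludes exponential indices.

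### 3.3 Existence of Potentials

Call a policy *monotone in state $s$* if it is deterministic there and satisfies the following condition for all $q,q'$ whose entries exceed some constant. If $b=b(s,q)$ and $b'=b(s,q')$ differ, then some $i$ with $b_i'\ne b_i$ has $(q'_i-q_i)(b'_i-b_i)\ge0$. In words, the outflows that change cannot all move against their own backlogs.

**Theorem 2.** *Let $N\ge3$ and let $\mathcal S$ contain all duels. Suppose a memoryless policy is local, regular and throughput-optimal on $\mathcal S$. Then there are positive potentials $\varphi_1,\dots,\varphi_N$ with the following properties.*

*(a) For every $w\succ0$ and finite $\mathcal T\subset\mathcal S$ there are backlog vectors $q^t$ such that, as $t\to\infty$,*

$$\varphi(q^t)/t\to w\qquad\text{and}\qquad\Lambda_s(w,q^t)\to0\ \text{ for all }s\in\mathcal T.$$

*(b) For every duel $D_{ij}(\mu,\nu)$ with $\mu\ge2$ and every $\epsilon>0$, queue $i$ wins whenever $x$ is large enough and $(\mu-1)\varphi_i(x)\ge(1+\epsilon)\nu\varphi_j(y)$.*

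*(c) Suppose the policy is monotone in state $s$, that $w\succ0$, and that a single vector $b^*$ maximizes $w^\top b$ over $\{Bf:f\in F(s)\}$. Then there are $\eta,t_0>0$ such that $b(s,q)=b^*$ whenever $t\ge t_0$ and $\|\varphi(q)/t-w\|_1\le\eta$.*

Part (a) applies to every state, whatever its relay links and interference constraints. It says that the policy solves (1), up to $o(t)$, on a set of backlogs that is asymptotically dense in the scale of the potentials. Part (c) upgrades density to pointwise agreement. Thus the handling of last-hop contests fixes the asymptotic multihop routing.

The potentials also govern the actual trajectories in heavy traffic. The state-space collapse known for MaxWeight [5] therefore has a counterpart for the whole class.

**Corollary 1.** *Under the hypotheses of Theorem 2, for every $w\succ0$ and $\epsilon>0$ there is a finite set $\mathcal D$ of solo states and duels with the following property. Fix a channel distribution whose support contains $\mathcal D$. There is a constant $K$ such that, in every admissible scenario with this distribution, all slots outside an expected long-run fraction $K(\mathbb Eh_S(w)-w^\top\lambda)$ satisfy*

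$$\Big|\frac{\varphi_i(q_i)}{\varphi_j(q_j)}-\frac{w_i}{w_j}\Big|\le\epsilon\ \text{ for all }i,j,\qquad w^\top Bf(n)=h_{S(n)}(w).$$

## 4. LINK-WEIGHT PROTOCOLS

We now consider protocols built like BP. Interference is given by a *conflict graph* on the links, in which links with a common tail always conflict. A state lists the available links and gives each a *label*, consisting of its capacity $\mu\ge1$ and any other data. Each delivery link has a designated *standard* label for every capacity, and solo states use standard labels.

**Weighing:** From its label, $x=q_i$ and $y=q_j$, each available link $ij$ computes a weight $W_{ij}(x,y)\ge0$ and an integer $\hat f_{ij}(x,y)\in[0,\min\{\mu,x\}]$. We require $\hat f_{ij}=0$ whenever $W_{ij}=0$. For a delivery link, $y=0$.

**Scheduling:** A conflict-free set of maximum total weight is activated. Ties are broken by any memoryless rule.

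**Forwarding:** Each activated link sends $\hat f_{ij}$ packets.

Let $\varphi_i(x)$ be the weight of link $i0$ under its standard label of capacity one. Call the protocol *regular* if three conditions hold.

- **(W1)** For every link and label, $W$ and $\hat f$ are nondecreasing in $x$ and nonincreasing in $y$.
- **(W2)** The weight of each delivery link under each standard label is a potential.
- **(W3)** For every relay link, label and $\epsilon>0$ there is $\eta>0$ such that $W_{ij}(x,0)\le W_{ij}(x,y)+\epsilon\varphi_i(x)$ whenever $x\ge1/\eta$ and $\varphi_j(y)\le\eta\varphi_i(x)$.

The last condition is continuity at an empty receiver.

**Theorem 3.** *Let $N\ge5$. A regular link-weight protocol is throughput-optimal under every conflict graph if and only if, for every link $ij$ and every label of capacity $\mu$,*

$$W_{ij}(x,y)=\mu\big(\varphi_i(x)-\varphi_j(y)\big)^++o(T),\tag{3}$$

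$$\hat f_{ij}(x,y)\big(\varphi_i(x)-\varphi_j(y)\big)=\mu\big(\varphi_i(x)-\varphi_j(y)\big)^++o(T),\tag{4}$$

*as $T=\varphi_i(x)+\varphi_j(y)\to\infty$.*

Equation (3) is Kirchhoff's voltage law: to leading order, weight per unit capacity adds up to the same total along all downhill paths between two queues. The leading term depends on the label only through the capacity. A varying cost factor can therefore affect only the $o(T)$ term.

## 5. ANALYSIS OF SPECIFIC PROTOCOLS

### 5.1 Costs as Conductances

For one class, the integer form of the protocol in [1] is

$$W_{ij}=\max_{m\in\mathbb N,\ m\le\min\{\mu,(x-y)^+\}}\big(2m(x-y)/\rho_{ij}-m^2\big),$$

with $\hat f_{ij}$ the least maximizer. Take constant cost factors $\rho_{ij}\ge1$ on a complete directed graph with at least five nodes besides the destination.

This protocol is regular. It has $\varphi_i(x)=2x/\rho_{i0}+O(1)$ and $W_{ij}=2\mu(x-y)^+/\rho_{ij}+O(1)$. Setting $y=0$ and then $x=2y$ in (3) gives $\rho_{ij}=\rho_{i0}=\rho_{j0}$. Conversely, equal cost factors give (3) and (4).

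Hence the protocol is throughput-optimal under every conflict graph exactly when all cost factors are equal. In particular, Theorem 4 of [1] does not hold for unequal cost factors.

### 5.2 Other Weights

In the following examples, $N\ge5$, some relay link exists, and $\hat f=\min\{\mu,x\}$ whenever $W>0$.

Let $W=\mu\,g((x-y)^+)$, where $g$ is a potential with $g(0)=0$. Setting $x=2y$ in (3) forces $g(2y)/g(y)\to2$. This rules out $g(x)=x^\alpha$ with $\alpha\neq1$, and also $g(x)=\log(1+x)$.

By contrast, $W=\mu(g(x)-g(y))^+$ satisfies (3) and (4) for every such $g$. So does the additive penalty $W=\mu(x-y-V\rho\mu)^+$, for any $V,\rho\ge0$.

## 6. CONCLUSION

For regular local memoryless routing, node potentials follow from throughput optimality. For regular link-weight protocols, they characterize it. The designer remains free to choose the potentials and all lower-order terms, and that is where costs must be placed. Our results do not cover policies with memory, exponential indices, or policies tailored to a bounded set of capacities or a fixed sparse topology.

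## APPENDIX

### A. Proof of Lemma 1

Fix an admissible scenario and let $L(q)=\sum_i\sum_{k=1}^{q_i}\varphi_i(k)$. Backlog increments are bounded and $\varphi_i(x+1)/\varphi_i(x)\to1$. Therefore $|\Delta L|=O(T)$ and $T=o(L)$ as $\|q\|_1\to\infty$. By (2) and the hypothesis,

$$\mathbb E[\Delta L\mid q]=\varphi(q)^\top\big(\lambda-\mathbb E\,b(S,q)\big)+o(T)\le-\epsilon T+o(T).$$

For large $q$ it follows that

$$\mathbb E[\Delta(L^2)\mid q]\le-\epsilon LT+O(T^2)\le-\epsilon LT/2.$$

Since $T\to\infty$ and $L\ge\|q\|_1-O(1)$, this drift is at most $O(1)-\|q\|_1$ for all $q$. Summing over slots proves the lemma. ∎

### B. Proof of Theorem 1

**The scenario.** We may assume $\eta\le1$. For $s\in\mathcal T$ let $f^*(s)$ attain $h_s(w)$. Add one solo state per queue, in which $f^*$ sends at full capacity. If these capacities are large, the average $b^*$ of $Bf^*(s)$ over the enlarged set $\mathcal T'$ satisfies $b^*\succ0$. Let $S(n)$ be uniform on $\mathcal T'$.

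Fix an integer $A>\max_ib_i^*$. For $\gamma\in(0,1/2]$, let the $a_i(n)$ be independent, equal to $A$ with probability $(1-\gamma)b_i^*/A$ and to $0$ otherwise. Then $\lambda=(1-\gamma)b^*$, so the scenario is admissible.

Let $Z=w^\top q$, with increment $\Delta$, and put $\delta=\gamma w^\top b^*$. There are constants $C,v>0$, independent of $\gamma$, such that

$$|\Delta|\le C,\qquad\mathbb E[\Delta^2\mid q]\ge v,\qquad\mathbb E[\Delta\mid q]=-\delta+\frac1{|\mathcal T'|}\sum_{s\in\mathcal T'}\Lambda_s(w,q)\ge-\delta .$$

The second bound holds because the arrivals are independent of the current transmissions.

Call $z$ *bad* if the conclusion fails at $z$, and put $c=\epsilon/|\mathcal T'|$. For bad $z$, the drift is at least $c-\delta$ whenever $z\le Z\le(1+\eta)z$.

Choose $\beta>0$ with $\beta C\le1/2$ and $\beta C^2\le c/2$. Put $\alpha=\beta\eta/2$, and choose $\gamma$ so that $\delta\le\min\{c/2,\alpha v/8\}$. The scenario is now fixed, independently of $z$.

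**A bounded test function.** For a bad $z\ge2C/\eta$, define

$$\psi(u)=\begin{cases}e^{\alpha u},&u\le z+C,\\ e^{\alpha(z+C)-\beta(u-z-C)},&u>z+C,\end{cases}\qquad g(u)=\int_{-\infty}^u\psi .$$

The function $g$ is bounded. We estimate $\Delta g=g(Z+\Delta)-g(Z)$ in three ranges.

- If $Z<z$, then $\Delta g=e^{\alpha Z}(e^{\alpha\Delta}-1)/\alpha$. Since $e^u-1\ge u+u^2/4$ for $|u|\le1/2$, we get $\mathbb E[\Delta g\mid q]\ge\alpha v/8$.
- If $z\le Z\le(1+\eta)z$, we use that $\log\psi$ is $\beta$-Lipschitz. This gives $\Delta g\ge\psi(Z)(\Delta-\beta\Delta^2)$, so $\mathbb E[\Delta g\mid q]\ge\psi(Z)(c-\delta-\beta C^2)\ge0$.
- If $Z>(1+\eta)z$, then $\Delta g\ge-Ce^{\alpha(z+C)-\beta(\eta z-2C)}\ge-Ce^{2-\beta\eta z/2}$.

Summing over slots and using the boundedness of $g$,

$$\limsup_{\tau\to\infty}\frac1\tau\sum_{n<\tau}\mathbb P\{Z(n)<z\}\le\frac{8C}{\alpha v}\,e^{2-\beta\eta z/2}.$$

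If bad values of $z$ were unbounded, $Z$ would spend a vanishing expected fraction of time below any fixed level. Its time-average mean would be infinite, contradicting throughput optimality. ∎

**Efficient sequences.** Fix a countable set of states that includes the solo states. Call a sequence of backlog vectors *$w$-efficient* if $\Lambda_s(w,q)\to0$ for every $s$ in this set. We use three facts.

- **(E1)** There is a $w$-efficient family $q^z$ with $w^\top q^z/z\to1$ as $z\to\infty$. Apply Theorem 1 to growing finite sets, letting $\epsilon,\eta\to0$ slowly.
- **(E2)** Along any $w$-efficient sequence, $q_i\to\infty$ if $w_i>0$. Indeed, a solo state of capacity $\mu$ has loss at least $w_i(\mu-q_i)$.
- **(E3)** In each state of the set, $f$ attains $h_s(w)$ with probability tending to one, because $F(s)$ is finite. In particular, if the set contains $D_{ij}(\mu,\nu)$ and $w_i\mu>w_j\nu$, then $i$ eventually wins it.

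### C. Proof of Theorem 2 and Corollary 1

In this appendix, efficiency always includes all duels.

#### Step 1: No losing cycles

**Lemma 2.** *(i) For $\mu\ge2$ and fixed $y$, queue $i$ wins $D_{ij}(\mu,\nu)$ at $(x,y)$ for all large $x$.*

*(ii) Let $i_1,\dots,i_L$ be distinct queues, with $L\ge2$ and indices modulo $L$. Let $D_l=D_{i_li_{l+1}}(\mu_l,\nu_l)$, and suppose $\prod_l(\mu_l-1)/\nu_l>1$. If all backlogs $x_l$ are large enough, some $i_l$ wins $D_l$ at $(x_l,x_{l+1})$.*

*Proof.* (i) Choose $w\succ0$ with $w_i(\mu-1)>w_j\nu$. Far along a $w$-efficient sequence, $i$ wins $D_{ij}(\mu-1,\nu)$, its backlog is large, and $q_j\ge y$. Regularity gives the claim for $x\ge q_i$.

(ii) Index coordinates by $l$. The product condition lets us choose prices, positive on the cycle and zero elsewhere, with $w_l(\mu_l-1)>w_{l+1}\nu_l$ for all $l$. Let $\eta$ be the least regularity constant of the duels $D_{i_li_{l+1}}(\mu_l-1,\nu_l)$.

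Take $q=q^z$ with $z=w^\top x$. For large $x$, each $i_l$ wins the corresponding one of these duels at $q$, and $q_l\ge1/\eta$. If no $i_l$ wins $D_l$ at $x$, regularity gives, for every $l$,

$$q_l\le\frac{x_l}{1-\eta}\quad\Longrightarrow\quad q_{l+1}<\frac{x_{l+1}}{1+\eta}.$$

Going around the cycle, either all $q_l<x_l/(1+\eta)$ or all $q_l>x_l/(1-\eta)$. Both contradict $w^\top q/w^\top x\to1$. ∎

#### Step 2: Exchange rates

Choose integers $X_2<X_3<\cdots$ so that Lemma 2(ii) applies to every 2-cycle with capacities at most $k^3$ once both backlogs are at least $X_k$.

A *point* is a pair (queue, backlog). Take points $u=(i,x)$ and $v=(j,y)$ with $i\ne j$ and $x,y\ge X_2$. Let $k$ be largest with $X_k\le\min\{x,y\}$. Let $\nu^*$ be the largest $\nu\in[k,k^3]$ such that $j$ does not win $D_{ij}(k^2,\nu)$ at $(x,y)$. If there is none, let $\nu^*=k$. Define

$$r(u,v)=\nu^*/k^2\in[1/k,k].$$

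From now on, $u$ and $v$ denote sequences of points. Each stays in one queue, and its backlog tends to infinity. To prove limit statements, we pass to subsequences on which all rates involved converge in $[0,\infty]$. We write $r_\infty$ for the limit.

**(F)** *A fixed duel $D_{ij}(\mu,\nu)$ with $\mu,\nu\ge2$ is eventually won by $i$ if $(\mu-1)r_\infty(u,v)>\nu$. It is eventually won by $j$ if $\nu-1>\mu\,r_\infty(u,v)$.*

In the first case, eventually $r>1/k$, so $j$ does not win $D_{ji}(\nu^*,k^2)$. Apply Lemma 2(ii) to this duel and $D_{ij}(\mu,\nu)$. The product tends to $(\mu-1)r_\infty/\nu>1$, so $i$ wins.

In the second case, eventually $r<k$. Then $j$ wins $D_{ij}(k^2,\nu^*+1)$, so $i$ does not. Apply Lemma 2(ii) to this duel and $D_{ji}(\nu,\mu)$. The product tends to $(\nu-1)/(\mu r_\infty)>1$, so $j$ wins.

#### Step 3: Four rules

**(R1)** *We have $r_\infty(v,u)=1/r_\infty(u,v)$.*

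Otherwise take a duel with large capacities whose ratio $\nu/\mu$ lies strictly between $r_\infty(u,v)$ and $1/r_\infty(v,u)$. By (F), both queues win it.

**(R2)** *If $u=(i,x)$ and $u'=(i,x')$ satisfy $\liminf x'/x\ge1$, then $r_\infty(u',v)\ge r_\infty(u,v)$.*

Otherwise take large capacities with $\nu/\mu$ strictly between the two limits. By (F), $u$ wins $D_{ij}(\mu,\nu)$. By regularity, $u'$ wins $D_{ij}(\mu+1,\nu)$. But (F) says that $v$ wins this last duel against $u'$.

**(R3)** *For $\gamma>0$ and $i\ne j$ there is a map $\sigma_{i,\gamma}$, from points of queue $j$ with large backlog to points of queue $i$, with the following property. Along every sequence $v$, the backlog of $\sigma_{i,\gamma}(v)$ tends to infinity and $r(\sigma_{i,\gamma}(v),v)\to\gamma$.*

Fix $k_0>\max\{\gamma,1/\gamma\}$. For $y\ge X_{k_0}$, take the least $x\ge X_{k_0}$ with $r((i,x),v)\ge\gamma$. It exists because, by Lemma 2(i), $r=k>\gamma$ for large $x$. It tends to infinity with $y$ because, for fixed $x$ and large $y$, Lemma 2(i) gives $r=1/k<\gamma$. Eventually

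$$r((i,x-1),v)<\gamma\le r((i,x),v).$$

By (R2), the two outer terms have the same subsequential limits, which therefore equal $\gamma$.

**(R4)** *Let $u_0,\dots,u_L$ be sequences in which consecutive members, and also the two ends, lie in different queues. If all $r_\infty(u_{l-1},u_l)$ are finite and positive, then $r_\infty(u_0,u_L)$ is their product.*

First let $L=2$, so that the three queues are distinct. Suppose the claim fails. By (R1), in one of the two orientations of the triangle the three limits $\gamma_l$ are finite and have product less than one. Choose duels along this orientation with

$$(\nu_l-1)/\mu_l>\gamma_l\qquad\text{and}\qquad\prod_l(\mu_l-1)/\nu_l>1.$$

By (F), each is eventually won by its second queue. This contradicts Lemma 2(ii).

For $L>2$, use induction. If some $u_{l-1}$ and $u_{l+1}$ lie in different queues, delete $u_l$ by the case $L=2$. Otherwise the chain alternates between two queues. As $N\ge3$, (R3) gives a sequence $v$ in a third queue with $r_\infty(v,u_0)=1$. The case $L=2$ then gives $r_\infty(v,u_l)=\prod_{m\le l}r_\infty(u_{m-1},u_m)$ for successive $l$. One more application, to $u_0,v,u_L$, finishes the proof.

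#### Step 4: The potentials

Starting from a point $p^1_0$ of queue 1, define a ladder by

$$p^i_n=\sigma_{i,1}(p^1_n)\quad(i\ne1),\qquad p^1_{n+1}=\sigma_{1,2}(p^2_n).$$

The map $p_n^1\mapsto p_{n+1}^1$ strictly increases every large backlog. Otherwise, along a sequence of exceptions, the rates against $p^2_n$ would have limits 1 and 2, contradicting (R2). So if $p_0^1$ has large backlog, all rungs are defined and their backlogs tend to infinity.

By (R1) and (R4), for $i\ne j$ and every fixed integer $d$,

$$r(p^i_{n+d},p^j_n)\to2^d.\tag{5}$$

By (R2), the rungs in each queue are eventually strictly increasing. For each $i$ fix a queue $i'\ne i$. Identifying rungs with their backlogs, define for large $n$

$$\varphi_i(x)=2^n\,r\big((i,x),p_n^{i'}\big)\qquad\text{for }p^i_n\le x<p^i_{n+1}.$$

Set $\varphi_i=1$ on the remaining finite range. By (R2) and (5), all limit points of the factor $r$ lie in $[1,2]$. Hence $\varphi_i\to\infty$.

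We claim that for sequences $u=(i,x)$ and $v=(j,y)$ with $i\ne j$,

$$\varphi_i(x)/\varphi_j(y)\to r_\infty(u,v).\tag{6}$$

Let $n$ and $n'$ be the rung indices of $x$ and $y$. Along a subsequence, $n-n'$ is constant or tends to $\pm\infty$.

- If it is constant, pick a queue $k\notin\{i',j'\}$. Apply (R4), (R1) and (5) to the chain $u,\ p_n^{i'},\ p_n^k,\ p_{n'}^{j'},\ v$. This gives (6).
- If it tends to $+\infty$, the left side of (6) tends to infinity. By (R1), (R2) and (5), $r_\infty(u,v)\ge r_\infty(p^i_{n'+1+d},p^j_{n'+1})=2^d$ for every $d$. So the right side is infinite too.
- The case $-\infty$ follows from (R1).

Now suppose $x\to\infty$ and $\liminf x'/x\ge1$. Use (R3) to choose $v$ in another queue with $r_\infty((i,x),v)=1$. Then (R2) and (6) give

$$\liminf\varphi_i(x')/\varphi_i(x)\ge1.$$

It follows that $\varphi_i(x')/\varphi_i(x)\to1$ when $x'/x\to1$. It also follows that $\varphi_i$ is asymptotically equal to its running maximum. Replacing it by that maximum yields a potential and preserves (6).

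#### Step 5: Agreement with Back-Pressure

For $w\succ0$, every $w$-efficient sequence satisfies

$$\varphi_i(q_i)/\varphi_j(q_j)\to w_i/w_j\qquad\text{for all }i,j.\tag{7}$$

Indeed, all its entries tend to infinity by (E2). Suppose a subsequential limit $\gamma$ were less than $w_i/w_j$. A duel with large capacities and $\gamma<\nu/\mu<w_i/w_j$ would be won by $i$ according to (E3), and by $j$ according to (F) and (6). Exchanging $i$ and $j$ excludes larger limits.

*Part (a).* Let $x_i$ be least with $\varphi_i(x_i)\ge tw_i$, so that $\varphi_i(x_i)/t\to w_i$. Take $q=q^z$ with $z=w^\top x$, including $\mathcal T$ among the states in (E1). Since $w^\top q/w^\top x\to1$, some coordinate has $q_i\le(1+o(1))x_i$ and some has $q_j\ge(1-o(1))x_j$. Therefore

$$\min_k\frac{\varphi_k(q_k)}{tw_k}\le1+o(1),\qquad\max_k\frac{\varphi_k(q_k)}{tw_k}\ge1-o(1).$$

By (7) these ratios are asymptotically equal, so all tend to one.

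*Part (b).* Choose $w\succ0$ with

$$w_i<1,\qquad w_j>\frac{\mu-1}{(1+\epsilon)\nu},\qquad w_i(\mu-1)>w_j\nu.$$

Apply (a) with $t=\varphi_i(x)$. For large $x$ we get $q_i^t<x$ and $q_j^t>y$, and $i$ wins $D_{ij}(\mu-1,\nu)$ at $q^t$. Regularity gives the claim.

*Part (c).* Suppose the claim fails. Then there are $t\to\infty$ and vectors $q$ with $\varphi(q)/t\to w$, at which the outflow is one fixed $b\ne b^*$. Choose $w'\succ0$ so close to $w$ that $b^*$ remains the unique maximizer. Require also that $w_i'-w_i$ have the sign of $b_i-b_i^*$ wherever the latter is nonzero.

Apply (a) to $w'$, obtaining vectors $q'$. Eventually $b(s,q')=b^*$. Moreover, $(q_i'-q_i)(b_i^*-b_i)<0$ for every $i$ with $b_i^*\ne b_i$. This contradicts monotonicity in $s$. ∎

#### Proof of Corollary 1

There are a finite set $\mathcal D$ of solo states and duels and a number $\epsilon_0>0$ such that $\max_{s\in\mathcal D}\Lambda_s(w,q)\le\epsilon_0$ implies the stated ratio bounds. Otherwise a diagonal choice would give an efficient sequence violating (7).

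Stability and bounded increments imply $\mathbb E\,w^\top q(\tau)/\tau\to0$. Hence the time-average mean of $h_{S(n)}(w)-w^\top Bf(n)$ equals $\mathbb Eh_S(w)-w^\top\lambda$.

This nonnegative quantity is either zero or bounded away from zero. When the ratio bounds fail, its conditional mean given $q(n)$ is at least $\epsilon_0\min_{s\in\mathcal D}\mathbb P\{S=s\}$. Markov's inequality bounds both fractions of slots. ∎

### D. Proof of Theorem 3

**Sufficiency.** By (3) and (4), the power $\varphi(q)^\top Bf$ of the chosen schedule equals its total weight up to $o(T(q))$. That weight is maximal. By (3), the maximal weight is $h_s(\varphi(q))+o(T(q))$. Lemma 1 applies.

**Necessity.** Fix a link $e=ij$ and a label of capacity $\mu$. Choose three further queues $a,b,c\notin\{i,j\}$, which will serve as a voltmeter. Use the conflict graph in which all pairs of links conflict except $a0$ and $b0$.

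Fix $w_i>0$. If $j\ne0$, also fix $w_j>0$ with $w_j\ne w_i$. Give $a,b,c$ a price $\theta\in(0,1/2)$ smaller than these, and give all other queues price zero. The *power* of a link $kl$ of capacity $m$ is $m(w_k-w_l)^+$.

Take the family $q^z$ of (E1) for all states made of standard delivery links and, possibly, $e$ with its fixed label. By (E3), we have the following comparison principle:

> In any fixed such state with two competing schedules of different total power, the schedule with larger power has at least as much weight at $q^z$, for all large $z$.

Only finitely many comparisons are needed for each $\theta$.

*Calibrating the voltmeter.* Let $U_a(m)$, $U_b(m)$ and $U(m)$ be the weights at $q^z$ of $a0$, $b0$ and $c0$ under the standard label of capacity $m$. The comparison principle gives

$$U(m)+U(m')\le U_a(m+1)+U_b(m'+1)\le U(m+m'+3)\qquad(m,m'\ge1),$$

$$U(m)+U(m')\ge U_a(m-1)+U_b(m'-1)\ge U(m+m'-3)\qquad(m,m'\ge2).$$

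Iterating these, for $m\ge4$ and $l\ge1$,

$$l\,U(m-3)\le U(lm-3)\le U_a(lm)\le U(lm+3)\le m\,U(l+3).$$

Fix a large $M$ and define $t>0$ by $\theta t=\max_{4\le m\le M+3}U(m-3)/m$. The last display yields

$$|U(m)-m\theta t|\le3\theta t\qquad(1\le m\le M).$$

Now take any other test link, with weight $W$ and power $P\le(M-1)\theta$. Compare it with $c0$ at capacity $\lfloor P/\theta\rfloor+1$ and, if $P>\theta$, at capacity $\lceil P/\theta\rceil-1$. This gives

$$|W-tP|\le4\theta t.\tag{8}$$

The preceding bound shows that (8) also holds for $c0$. Put $m_0=\lceil4/\theta\rceil$. Choose $M$ so that (8) covers $e$ and the standard delivery links of capacities $1$ and $m_0$ at all queues of positive price.

*Setting the level.* For each queue $k$ of positive price, let $V_k$ be its standard delivery weight at capacity $m_0$. By (8),

$$\Big|\frac{V_k(q^z_k)}{t\,m_0w_k}-1\Big|\le\theta .$$

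Given a large target $T$, let $x_k$ be least with $V_k(x_k)\ge Tm_0w_k$, and take $z=w^\top x$. Some such coordinate has $q_k^z\le(1+o(1))x_k$, and some has $q_k^z\ge(1-o(1))x_k$. By (W2),

$$\frac{1-o(1)}{1+\theta}\le\frac tT\le\frac{1+o(1)}{1-\theta}.$$

Now let $\theta\to0$ slowly as $T\to\infty$. From (8) we obtain backlogs $(x_T,y_T)$ at the ends of $e$ with

$$\frac{\varphi_i(x_T)}T\to w_i,\qquad\frac{\varphi_j(y_T)}T\to w_j,\qquad\frac{W_e(x_T,y_T)}T\to\mu(w_i-w_j)^+.\tag{9}$$

Apply (E3) to the state in which only $e$ is available. For large $T$ it gives $\hat f_e(x_T,y_T)=\mu$ if $w_i>w_j$. If $w_i<w_j$, it gives $\hat f_e(x_T,y_T)=0$: a lone link of positive weight is always activated, and a link of zero weight has $\hat f=0$.

*Passing to all backlogs.* It suffices to prove (3) and (4) along sequences $(x,y)$ with $T=\varphi_i(x)+\varphi_j(y)\to\infty$ and $(\varphi_i(x),\varphi_j(y))/T\to(\alpha,\beta)$. First let $e$ be a relay link.

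- If $\alpha>\beta$, use (9) with $\beta<w_j<w_i<\alpha$. Eventually $x_T<x$ and $y_T>y$. By (W1), $\hat f_e(x,y)=\mu$. Letting $(w_i,w_j)\to(\alpha,\beta)$ gives $\liminf W_e/T\ge\mu(\alpha-\beta)$.
- If $\beta>0$, use (9) with $w_i>\alpha$ and $0<w_j<\beta$. Eventually $x_T>x$ and $y_T<y$. In the same way, $\limsup W_e/T\le\mu(\alpha-\beta)^+$. If also $\alpha<\beta$, taking $w_i<w_j$ gives $\hat f_e(x,y)=0$.
- If $\beta=0$, fix $\epsilon$ and take $\eta$ from (W3). Choose $y'$ with $\varphi_j(y')/T\to\eta/2$. Then $W_e(x,y)\le W_e(x,0)\le W_e(x,y')+\epsilon T$. The previous case, applied to $(x,y')$, bounds this by $(\mu+\epsilon)T+o(T)$. Let $\epsilon\to0$.

Together with $W_e\ge0$, these bounds give (3). They also give (4), whose two sides are both $o(T)$ when $\alpha=\beta$.

For a delivery link, $T=\varphi_i(x)$. Use (9) with $w_i<1$ and with $w_i>1$. The same sandwich gives $W_e/T\to\mu$ and, eventually, $\hat f_e=\mu$. ∎
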